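# Pareto-Optimal Cuts Can Make Single-Cut Benders Decomposition Exponentially Slower for the Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Balinski cut for the uncapacitated facility location problem is Pareto-optimal and is never weaker than the natural Benders cut. It is shown here that using it can nevertheless increase the number of iterations by nearly the largest possible factor. The setting is the classical procedure with $m$ plants, in which the integer master problem is solved exactly and each iteration adds one aggregated cut from an optimal dual solution of the subproblem. On an explicit instance started with all plants open, two natural cuts suffice, whereas $2^{m-3}-m+3$ Balinski cuts are required. The slowdown cannot in general be avoided by choosing other core points or another starting vector. For every $\varepsilon>0$ and all large $m$, there is an instance with $O(m)$ customers on which the natural procedure stops within an absolute constant number of cuts from every start, while every selection of Pareto-optimal cuts needs at least $2^{(1-\varepsilon)m}$ cuts from every start. No run of the procedure needs more than $2^m-1$ cuts.

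**Keywords**—Integer programming, Facility location, Decomposition, Pareto-optimal cuts, Worst-case analysis

## 1. INTRODUCTION

In the Uncapacitated Facility Location Problem (UFLP), plants are selected from $m$ candidate sites to minimize the sum of fixed costs and shipping costs. The decomposition of Benders (1962) alternates between a master problem, which proposes a set of plants, and a subproblem, whose dual solution supplies a cut. The subproblem usually has many optimal dual solutions, so a selection rule is needed.

Balinski (1965) strengthened the natural selection by charging for the closure of open plants. Magnanti and Wong (1981) introduced Pareto-optimal cuts and obtained them from an auxiliary linear program defined by a core point. Their criterion remains central to cut selection, as in Papadakos (2008), Brandenberg and Stursberg (2021), and Glomb et al. (2023). Fischetti et al. (2017) describe a modern Benders implementation for the UFLP.

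Watson and Rogers (2007) proved that the Balinski cut is always Pareto-optimal and compared it with the natural cut on 25 problems. It used fewer cuts on 24 of them. On the remaining problem, KHS9, it used 83 cuts against 60, which they described as an outlier. The question considered here is how large such a reversal can be, and whether a better Pareto-optimal rule can prevent it.

The closest earlier results known to the author concern branch-and-bound. Shah et al. (2024) showed that adding one cut can enlarge a strong branching tree exponentially. Cheng and Basu (2026) showed that choosing root cuts by bound improvement can have the same effect. These two comparisons fix a branching rule and specific cuts, and they do not apply to Benders iterations with an exact master problem.

In this paper, three theorems are proven for the single-cut procedure with an exact integer master problem.

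- Theorem 1 gives an instance on which, starting with all plants open, two natural cuts suffice and $\Omega(2^m)$ Balinski cuts are needed. This is the largest possible ratio up to a constant factor.
- Theorem 2 keeps this start and the two natural cuts, and gives a lower bound of $2^{(1-\varepsilon)m}$ for all Pareto-optimal cuts generated at the trial solutions.
- Theorem 3, the main result, gives the same lower bound from every start, on an instance that the natural procedure solves from every start with a constant number of cuts. The constant obtained is $2^{80}$, so this comparison is an asymptotic one.

In the last two theorems the selection rule may know the optimal solution, use unlimited computation, and decide how ties in the master problem are broken.

The procedure is specified in Section 2, and Theorems 1 and 2 are proven in Section 3. The two parts of the construction for Theorem 3 are in Sections 4 and 5. A summary is in Section 6.

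## 2. THE MODEL AND THE DECOMPOSITION PROCEDURE

Let $P$ be a set of $m\ge2$ plants with fixed costs $f_i\ge0$ and shipping costs $c_{ij}\ge0$. A facility vector is identified with its nonempty set $S$ of open plants. With $f(S)=\sum_{i\in S}f_i$, its cost is

$$F(S)=f(S)+\sum_j\min_{i\in S}c_{ij},$$

and the least cost is $z^*$. Dual variables satisfying $w_{ij}\ge0$ and $v_j-w_{ij}\le c_{ij}$ define a *cut*

$$L(S)=f(S)+\sum_j\Big(v_j-\sum_{i\in S}w_{ij}\Big)\le F(S).\tag{1}$$

The cut is *generated at* $U$ if $L(U)=F(U)$, that is, if $(v,w)$ is optimal for the dual subproblem at $U$. It is *Pareto-optimal* if no cut is at least as large on all nonempty sets and larger on one.

The *natural cut* at $U$ has $v_j=\min_{i\in U}c_{ij}$ and $w_{ij}=\max\{v_j-c_{ij},0\}$. The *Balinski cut* adds the penalty $\max\{\min_{p\ne q}c_{pj}-v_j,0\}$ for each plant $q\in U\setminus S$ and each customer $j$ assigned to $q$.

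**Definition 1.** A *run* starts from a nonempty set $U_1$. At iteration $r$, a cut $L_r$ is generated at the *trial* $U_r$. The next trial $U_{r+1}$ is any minimizer of the master objective $\max_{s\le r}L_s(S)$, and the minimum is denoted by $z_r$. The run *stops after $r$ cuts* at the first $r$ with $F(U_{r+1})=z_r$. It is called a natural, Balinski, or Pareto-optimal run if all of its cuts are of that kind.

A repeated trial stops the run, so no run has more than $2^m-1$ cuts. A run is said to *need at least $r$ cuts* if $z_s<z^*$ for all $s<r$. Such a bound also applies when an optimal solution is supplied as an incumbent. Pareto-optimal runs include the Magnanti–Wong procedure with any sequence of core points.

All instances below are *covering instances*. Customer $j$ has a set $T_j\subseteq P$ and a weight $a_j>0$, with $c_{ij}=0$ for $i\in T_j$ and $c_{ij}=a_j$ otherwise. A customer is often named by its set, and it is *private* if $|T_j|=1$. Adding $\max_ja_j$ to all shipping costs makes them satisfy the triangle inequality and shifts $F$ and all cuts by one constant. The theorems therefore hold for metric costs as well.

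A vector of *prices* $0\le v_j\le a_j$ gives the cut

$$L_v(S)=f(S)+\sum_jv_j\big(1-|S\cap T_j|\big).\tag{2}$$

The prices are *tight at* $U$ if $v_j=a_j$ whenever $U$ misses $T_j$, and $v_j=0$ whenever $|U\cap T_j|\ge2$. The following description of the dual solutions is standard in substance; compare Magnanti and Wong (1981) and Cordeau et al. (2019).

**Lemma 1.** In a covering instance, the following cuts at $U$ have the form of Eq. (2).

a) The natural cut has $v_j=a_j$ for the customers missed by $U$, and $v_j=0$ otherwise.

b) The Balinski cut has the same prices, except that $v_j=a_j$ for all private customers.

c) Every Pareto-optimal cut generated at $U$ has prices that are tight at $U$, with $v_j=a_j$ for all private customers.

**Proof.** Parts a) and b) follow by substitution. For c), each customer's term in Eq. (1) equals its shipping cost at $U$, so $v_j\ge0$. Set $w_{ij}=\max\{v_j-c_{ij},0\}$ and maintain this relation. Lower each $v_j>a_j$ to $a_j$, which adds $(v_j-a_j)(|S|-1)\ge0$ to the cut. Then raise the price of each private customer to $a_j$. None of these changes lowers the cut on a nonempty set, so by Pareto-optimality none alters it. Termwise equality at $U$ gives tightness. ∎

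## 3. RUNS THAT START WITH ALL PLANTS OPEN

Let $K$ be a set of $k\ge3$ plants, let $\mathcal F$ be a list of nonempty subsets of $K$, and let $a,b$ be positive integers. Add three plants $e,g,h$, so that $m=k+3$, and define

$$\varphi_i=b+1\ \ (i\in K),\qquad\varphi_e=kb-1,\qquad\varphi_g=-1,\qquad\varphi_h=kb.$$

Plant $h$ has fixed cost $kb$. Every other plant $i$ has fixed cost $\varphi_i+kb+2$ and a private customer of weight $kb+2$. There is also a customer $\{i,e\}$ of weight $b$ for each $i\in K$, and a customer $T\cup\{e,h\}$ of weight $a$ for each $T\in\mathcal F$.

For these instances, the constant $(m-1)(kb+2)$ is subtracted from $F$ and from all cuts. Then $F(S)$ is $\varphi(S)$ plus the weight of the nonprivate customers missed by $S$. Square brackets denote indicators.

**Lemma 2.** For every choice of $\mathcal F,a,b$, the optimal value is $z^*=kb-2$, and the natural run from $P$ stops after two cuts. In a Balinski or Pareto-optimal run from $P$, the first cut is $\varphi(S)$. Every later trial with master value below $z^*$ has the form $X\cup\{g\}$, where $X\subseteq K$ and $(b+1)|X|<kb-1$.

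**Proof.** The first natural cut is $f(S)$ up to the constant, and its unique minimizer is $\{h\}$. The natural cut at $\{h\}$ is

$$kb+|S\cap K|-[e\in S]-[g\in S]+kb\,[h\in S].$$

Its unique minimizer is $\{e,g\}$, where it equals $kb-2=F(\{e,g\})$. This proves the first assertion.

In the other runs, Lemma 1 shows that the first cut is $\varphi(S)$ and that $g$ has coefficient $-1$ in every cut. Thus every trial contains $g$. A set containing $e$ or $h$ has $\varphi(S)\ge z^*$, with equality only for $\{e,g\}$. The bound on $|X|$ is the inequality $\varphi(X\cup\{g\})<z^*$. ∎

**Theorem 1.** For every $m\ge6$ there is an instance with $m$ plants and $2m-3$ customers such that, starting with all plants open, the natural run stops after two cuts and every Balinski run needs exactly $2^{m-3}-m+3$ cuts.

**Proof.** Take $\mathcal F=\{K\}$, $a=4$, and $b=4k$. The second Balinski trial is $\{g\}$. At $Y\cup\{g\}$, where $Y\subseteq K$, its cut has the value

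$$z^*+5-3|Y|.\tag{3}$$

For nonempty $X\subseteq K$, the Balinski cut generated at $X\cup\{g\}$ has the value

$$z^*+1+|Y|-4k\,|X\setminus Y|.\tag{4}$$

The first cut agrees with Eq. (4) for $X=K$. Eq. (4) exceeds $z^*$ when $X\subseteq Y$, and it is smaller than Eq. (3) otherwise.

Hence $Y\cup\{g\}$ has master value below $z^*$ exactly when $|Y|\ge2$ and $Y$ contains none of the nonempty sets $X$ already used, including $K$. That value is then given by Eq. (3), so the master problem selects a largest such $Y$. It therefore enumerates all $2^k-k-2$ sets with $2\le|Y|\le k-1$ in order of nonincreasing size. Afterwards $\{e,g\}$ is the only minimizer. With the first two cuts, the total is $2^k-k$. ∎

Theorem 1 has a simple economic interpretation. Plant $h$ is not worth opening, but a trial at $\{h\}$ reveals the prices that prove optimality. The Balinski cut correctly rejects $h$ at once, so those prices are never observed. For $m=25$ the instance has 47 customers and fits within the dimensions of KHS9. The two counts are then 2 and 4,194,282.

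The number two cannot be reduced, because a natural cut that gives $z_1=z^*$ forces the Balinski cut at the same start to do so. The ratio can also be of order $2^m$ in the expected direction.

**Proposition 1.** For every $m\ge2$ there is an instance on which, starting with all plants open, the Balinski run stops after one cut and every natural run needs $2^{m-1}+1$ cuts.

**Proof.** Let $f_1=m$ and $f_i=2m$ for $i>1$. Give each plant a private customer of weight $f_i+1$. Then $F(S)=z^*+m-|S|$, and every Balinski cut equals $F$. The natural cut at $U$ is $F(S)-\sum_{i\in U\setminus S}(f_i+1)$, and the second natural trial is $\{1\}$. Thereafter a set has master value $F(S)$ if it contains an earlier trial, and $z^*-1-|S|$ otherwise. All nonempty subsets of $P\setminus\{1\}$ are therefore enumerated in order of nonincreasing size. ∎

To treat all Pareto-optimal rules, a list $\mathcal F$ is required for which tight prices are useful only near the trial.

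**Lemma 3.** For $0<\delta\le1/12$ there is an integer $t\ge16$ such that, for all large $k$, some list $\mathcal F$ of $O(k)$ subsets of $K$, each of size $t$, has the following properties.

a) Every subset of $K$ with at least $\delta k$ elements contains a member of $\mathcal F$.

b) Let $X,Y\subseteq K$ satisfy $|X|\le k/2$ and $|Y\setminus X|\ge\delta k$. Let $0\le\pi_T\le1$, with $\pi_T=1$ if $T\cap X=\emptyset$ and $\pi_T=0$ if $|T\cap X|\ge2$. Then $\sum_{T\in\mathcal F}\pi_T(1-|T\cap Y|)\le-1$.

**Proof.** Choose $t\ge16$ with $t\delta-t(1-\delta)^{t-1}\ge2$, and draw $n$ independent uniform $t$-subsets. For $X,Y$ as in b), define

$$\xi(T)=[T\cap X=\emptyset]\,(|T\cap Y|-1)-[\,|T\cap X|=1,\ T\cap Y=\emptyset\,].$$

The sum in b) is at most the integer $-\sum_T\xi(T)$.

Put $u=1-|X|/k\ge1/2$ and $d=|Y\setminus X|/k\ge\delta$. If the elements of $T$ were drawn with replacement and counted with multiplicity, the mean of $\xi$ would be at least

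$$tdu^{t-1}-u^t-t(u-d)^{t-1}\ \ge\ u^{t-1}\big(t\delta-1-t(1-\delta)^{t-1}\big)\ \ge\ 2^{1-t}.$$

A repetition has probability at most $t^2/k$, and $-1\le\xi\le t-1$. The true mean is thus at least $2^{-t}$ for large $k$. By the inequality of Hoeffding (1963), $\sum_T\xi(T)\le0$ has probability at most $\exp(-2n4^{-t}/t^2)$.

For large $k$, a given set violates a) with probability at most $(1-\delta^t/2)^n$. There are at most $4^k$ pairs and $2^k$ sets to consider, so a sufficiently large constant multiple of $k$ serves as $n$. ∎

Let $H$ denote the binary entropy function. For $\eta\le1/2$, at most $2^{H(\eta)k}$ subsets of $K$ lie within Hamming distance $\eta k$ of a given subset. Constants in $O(\cdot)$ may depend on $\varepsilon$ below.

**Theorem 2.** For every $\varepsilon>0$ and all large $m$, there is an instance with $m$ plants and $O(m)$ customers such that, starting with all plants open, the natural run stops after two cuts and every Pareto-optimal run needs at least $2^{(1-\varepsilon)m}$ cuts.

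**Proof.** Take $\mathcal F$ from Lemma 3, $b=1$, and $a=2k$. Put $s=\lfloor k/2\rfloor-1$. By Lemma 2, until the master value reaches $z^*=k-2$, every trial after the first is $X\cup\{g\}$ with $|X|\le s$.

Consider the $\binom ks$ sets $Y\cup\{g\}$ with $Y\subseteq K$ and $|Y|=s$. The first cut equals $2s-1<z^*$ on each of them. If $|Y\setminus X|\ge\delta k$, Lemmas 1 and 3 bound the cut generated at $X\cup\{g\}$ by $2s-1+k-2k<z^*$. Since $|X|\le|Y|$, this cut can reach $z^*$ only when $Y$ is within distance $2\delta k$ of $X$. At least $\binom ks2^{-H(2\delta)k}$ cuts are therefore needed, and a small $\delta$ gives the result. ∎

## 4. AN INSTANCE THAT RESISTS TWO FREE CUTS

The preceding examples depend on the start, since a Pareto-optimal run from $\{h\}$ obtains the decisive prices immediately. This dependence is removed in two steps. The first is an instance that has a short optimality proof but remains hard after any two cuts are supplied free.

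In the next two definitions the empty set is allowed, with $F(\emptyset)=\sum_ja_j$.

**Definition 2.** A *certificate of size $q$* for a covering instance consists of $q$ price vectors, each with all $v_j\in\{0,a_j\}$, such that the maximum of their cuts is at least $z^*$ at every $S\subseteq P$, with equality only if $F(S)=z^*$.

**Definition 3.** In an *assisted run*, each of $L_1$ and $L_2$ is an arbitrary cut of the form of Eq. (2), less a nonnegative constant. For $r\ge2$, the trial $U_{r+1}$ minimizes $\max_{s\le r}L_s$ over all subsets of $P$, with minimum $z_r$. The cut $L_{r+1}$ has arbitrary prices that are tight at $U_{r+1}$.

**Lemma 4.** For every $\varepsilon>0$ and all large $m$, there is a covering instance with $m$ plants, $O(m)$ customers, and a certificate of size 8, on which every assisted run needs at least $2^{(1-\varepsilon)m}$ cuts. Its fixed costs and weights are positive integers bounded by a polynomial in $m$.

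**Proof.** *Construction.* Take $K,t,\mathcal F$ from Lemma 3 with $k$ even, and put $\theta=k/2-1$. Add a plant $x$, two disjoint sets $E_1,E_2$ of $t$ plants with union $E$, and two triples of plants. If the parity of $m$ requires it, add one plant of fixed cost 1 that lies in no customer's set. That plant is never selected and is ignored below.

The fixed costs are 1 on $K$, $2tB-\theta$ for $x$, and $B$ on $E$ and the triples, where $B$ is specified shortly. There are four kinds of customers:

1. For each pair $\{i,i'\}$ in a fixed partition of $K$ into pairs, $\{i,i'\}\cup E$ has weight 1.
2. For each $T\in\mathcal F$, both $T\cup E_1$ and $T\cup E_2$ have weight $k$.
3. For each $e\in E$, $\{x,e\}$ has weight $2B$.
4. Each pair of plants within a triple has weight $B$.

Every cut $L_v$ is the sum of three parts. The *main part* $\psi_v$ contains the fixed costs of $K$ and the customers of kinds 1 and 2. The *switch part* contains the fixed costs of $E\cup\{x\}$ and kind 3. The *triple part* contains the rest. Choose an integer $W=O(k^2)$ that bounds $|\psi_v|$ for all prices and sets, and put $B=2W+k$.

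*Certificate.* Suppose that $n$ plants of a triple are open. Pricing its three customers all at 0 or all at $B$ gives $Bn$ or $B(3-n)$. The larger value is the true cost of the triple. It is $2B$ for $n=1,2$ and $3B$ otherwise.

For kinds 1, 2, and 3, use either the prices $(1,0,0)$ or the prices $(0,0,2B)$. If $x\in S$, the first choice makes the main and switch parts sum to

$$2tB+1+(B-k/2)\,|S\cap E|.$$

If $x\notin S$, the second choice makes them sum to

$$2tB+|S\cap K|+B\,|E\setminus S|.$$

The maximum over the eight combinations is thus at least $(2t+4)B$. Equality requires $S$ to consist of $E$ and one or two plants from each triple, and these sets have exactly that cost. Hence $z^*=(2t+4)B$, and the eight combinations form a certificate.

*The two free cuts.* In each triple, consider a fixed single plant and the complementary pair. For any prices, the contributions of that triple at these two choices sum to $3B$, and each is at most $2B$. Among the four resulting choices for both triples, at most one therefore gives a particular cut a triple part above $7B/2$. This is a midpoint argument of the kind used for hiding sets by Kaibel and Weltge (2015).

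Fix a choice $\tau$ at which both free cuts have triple part at most $7B/2$. Call the sets $Y\cup\{x\}\cup\tau$, with $Y\subseteq K$, the *targets*. The switch part of every cut equals $2tB-\theta$ at a target. Since $B>2W$, both free cuts are below $z^*$ at all targets. Any other cut reaches $z^*$ at a target only if

$$\psi_v(Y)\ge\theta.\tag{5}$$

Let $r$ be the first index with $z_r\ge z^*$. The trials $U_3,\dots,U_r$ have master values below $z^*$, and their cuts must satisfy Eq. (5) collectively for every $Y$. It suffices to consider sets with

$$(1/2-4\delta)k\le|Y|\le(1/2-2\delta)k.\tag{6}$$

For large $k$ these satisfy $|Y|+\delta k<\theta$. The trials are divided according to their intersection with $E\cup\{x\}$.

*Intersection $E$.* All prices of kinds 1 and 2 vanish, so $\psi_v(Y)=|Y|<\theta$.

*Intersection $\{x\}$.* Let $X$ be the part of the trial in $K$. Replacing $X\cup\{x\}$ by $E$ changes the fixed cost by $\theta-|X|$ and does not reduce the number of open plants in any customer's set. If $|X|>\theta$, this would strictly lower every cut, including the free cuts. Hence $|X|\le\theta$.

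If $|Y\setminus X|\ge\delta k$, Lemma 3 gives $\psi_v(Y)\le|Y|+k/2-2k<\theta$. Otherwise Eq. (6) gives $|X\setminus Y|\le5\delta k$. Thus the cut satisfies Eq. (5) for at most $2^{H(6\delta)k}$ of the sets in Eq. (6).

*Any other intersection.* Call such a trial *exceptional*. Its switch part is at least $2tB+B-\theta$, and its triple part is at least $4B$. Its cut therefore exceeds $z^*$ at every set that agrees with it outside $K$. Consequently there are at most $J=2^{2t+7}$ exceptional trials.

For an exceptional trial, let $V$ be the total price of the customers of kind 2, and consider the condition

$$\sum_{j\text{ of kind }2}v_j\,|Y\cap T_j|\ \ge\ 2V.\tag{7}$$

Under this condition, kind 2 contributes at most $-V$ to $\psi_v(Y)$. Eqs. (6) and (7) then exclude Eq. (5), for one of three reasons:

- If the trial meets both $E_1$ and $E_2$, all prices of kind 1 vanish, and $\psi_v(Y)\le|Y|$.
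- If it leaves fewer than $\delta k$ plants of $K$ closed, fewer than $\delta k$ prices of kind 1 are nonzero, and $\psi_v(Y)\le|Y|+\delta k$.
- Otherwise it misses a customer of kind 2 by Lemma 3a. Then $V\ge k$, and $\psi_v(Y)\le|Y|-k/2$.

*Counting.* With the run fixed, include each element of $K$ in $Y$ independently with probability $p=1/2-3\delta\ge1/4$. If $V>0$, the left side of Eq. (7) lies in $[0,tV]$ and has mean $ptV$. Hence Eq. (7) has probability at least $p-2/t\ge1/8$. If $V=0$, it always holds.

Each condition of the form of Eq. (7) is preserved when $Y$ is enlarged. Increasing events are positively correlated under a product measure (Harris (1960)), so these conditions hold together with probability at least $8^{-J}$. Eq. (6) fails with probability at most $2\exp(-2\delta^2k)$, and $J$ does not depend on $k$. For large $k$, the sets that satisfy Eq. (6) and all of these conditions thus have probability at least $8^{-J}/2$.

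Each such set has probability at most $(1/2+3\delta)^k$, and it must satisfy Eq. (5) for a trial with intersection $\{x\}$. Therefore

$$r\ \ge\ \tfrac12\,8^{-J}\,(1/2+3\delta)^{-k}\,2^{-H(6\delta)k}.$$

Since $m\le k+2t+8$, a sufficiently small $\delta$ completes the proof. ∎

## 5. SEPARATION FROM EVERY STARTING VECTOR

The second step is a general transformation. It leads every natural run to a prescribed certificate while giving a Pareto-optimal run no more than two free cuts.

**Lemma 5.** Let $I$ be a covering instance with positive integer fixed costs and weights, optimal value $z^*$, and a certificate of size $q$. By adding $10q$ plants and $O(q)$ customers, one obtains a covering instance $I'$ with optimal value $C+z^*$, for some number $C$, such that:

a) For every Pareto-optimal run on $I'$, the values $z_r-C$ for $r\ge2$ are those of an assisted run on $I$.

b) Every natural run on $I'$ stops within $2^{10q}$ cuts.

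For fixed $q$, the data of $I'$ are integers bounded by a polynomial in the dimensions and data of $I$.

**Proof.** *Construction.* Introduce $R=2q$ groups of five plants, and assign each certificate vector to two groups. Group $\rho$ consists of a pair $G_\rho$ of *gates* and a set $Q_\rho=\{e_\rho,h_\rho,h'_\rho\}$. The last two plants are its *hubs*. Let $G$ be the set of all $2R$ gates.

Add $e_\rho$ to the set of every old customer. Add the hubs of group $\rho$ to exactly those old customers whose price is zero in the vector assigned to the group.

The *old part* of a cut consists of the fixed costs of the old plants $P$ and the terms of the old customers. Let the integer $W$ bound its absolute value for all prices and sets, and put $M=2W+1$. With $\Lambda=20R^2$, let

$$d_1,\dots,d_R,\quad\alpha,\quad\beta,\quad D_g\ (g\in G),\quad\gamma$$

be the successive powers $\Lambda,\Lambda^2,\dots$ in the order shown. The following data are all multiplied by $M$.

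- Gate $g$ has fixed cost $D_g-1$ and a private customer of weight $D_g$.
- Plant $e_\rho$ has fixed cost $d_\rho+1$ and a private customer of weight $d_\rho$.
- Each hub has fixed cost 1.
- For each $\rho$, the customer $T_\rho=(G\setminus G_\rho)\cup Q_\rho$ has weight $\alpha$.
- For each gate $g$, the customer $G\setminus\{g\}$ has weight $\beta$.
- The customer $G$ has weight $\gamma$.

The *state* $u$ of a set is its collection of new plants, and its *gate set* is $u\cap G$. Let $\lambda(u)=|G\setminus u|+|u\setminus G|$ and $C=M\big(\sum_g(D_g-1)+\sum_\rho d_\rho\big)$. Every cut of the form of Eq. (2) can be written as

$$C+M\,N(u)+\text{old part},\tag{8}$$

where $N(u)$ is called its *level* at $u$. A set $S$ in state $G$ costs $C+F(S\cap P)$. Every other set costs at least $C+M$. Since $z^*\le W<M$, the optimal value is $C+z^*$.

*Proof of a).* By Lemma 1, a Pareto-optimal cut has level

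$$\lambda(u)+\sum_T\pi_T(1-|u\cap T|),$$

where $\pi_T\ge0$ and $T$ ranges over the new nonprivate customers. All gates have negative coefficients, so every trial after the first contains $G$. Each of these customers has at least two gates in its set. Thus every cut after the first has level $\lambda(u)$, while the first has level at most zero at $G$.

Once two cuts are present, the master objective is at most $C+W$ in state $G$ and at least $C+M-W$ in all other states. Every later trial is therefore in state $G$. Restricted to that state and reduced by $C$, the cuts form an assisted run on $I$.

*Proof of b).* Write $D(Z)=\sum_{g\in Z}D_g$ and $d(U)=\sum_{\rho:\,e_\rho\in U}d_\rho$. The natural cut generated at $U$ has level

$$N_U(u)=\lambda(u)-d(U\setminus u)+\alpha\sum_{\rho:\,U\cap T_\rho=\emptyset}\big(1-|u\cap T_\rho|\big)+\kappa(U\cap G,\,u\cap G),\tag{9}$$

where

$$\kappa(Z,X)=\begin{cases}-D(Z\setminus X),&|Z|\ge2,\\ -D(Z\setminus X)+\beta\,(1-|X\setminus Z|),&|Z|=1,\\ \gamma\,(1-|X|)+\beta\,\big(2R-(2R-1)|X|\big),&Z=\emptyset.\end{cases}\tag{10}$$

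Each power of $\Lambda$, including $\Lambda^0$, has an integer multiplier of absolute value at most $5R^2$ in Eq. (9). Two such expressions are therefore ordered by the highest power at which their multipliers differ. In Eq. (8), any difference in level outweighs the old parts.

At a given iteration, define the *level of a state* as its largest level among the cuts present. Define the *rank* of a gate set $X$ as the largest value of $\kappa(Z,X)$ over the gate sets $Z$ of the earlier trials. The cuts that attain this value are *leading* at $X$. Levels and ranks never decrease. Three facts will be used.

(i) Every trial after the first has a state of minimum level and a gate set of minimum rank. Both minima are at most zero, as is seen at $G$.

(ii) On sets with gate set $X$, the master objective is the maximum of the leading cuts. If a trial has gate set $X\ne\emptyset$, a plant other than a gate is therefore closed when its coefficient is positive in all leading cuts, and open when it is negative in all of them.

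(iii) The plants of $Q_\rho$ have negative coefficients in the cut generated at $U$ if $U$ misses $T_\rho$, and positive coefficients otherwise.

Call a trial a *visit* to group $\rho$ if its gate set is a nonempty subset of $G_\rho$. Fix a group that $U_1$ does not visit. A visit is *empty* if it contains no plant of $Q_\rho$, and *full* if it contains all three. It is *informative* if it consists exactly of $G_\rho$ and one or both hubs of the group.

*Claim. The first visit is empty. Before the first informative visit, every visit is empty or full, and at most one is full.*

The claim is proven by induction over the visits, in three cases.

*Case 1: the gate set is $G_\rho$, and there is no earlier visit.* Some earlier gate set is nonempty, since otherwise $G$ would have smaller rank than $G_\rho$. The term $-\gamma$ then prevents cuts with $Z=\emptyset$ from leading. Every leading cut thus has $Z\not\subseteq G_\rho$. By (ii) and (iii), the visit is empty.

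*Case 2: the gate set is $\{g\}$, where $G_\rho=\{g,g'\}$.* Neither $\emptyset$ nor $\{g\}$ has occurred as a gate set, because either would give $\{g\}$ the positive rank $\beta$. Hence $\kappa(Z,\{g\})=-D(Z\setminus\{g\})<0$ for every earlier $Z$. Distinct sets of gates have distinct values of $D$, so all leading cuts have the same nonempty set $V=Z\setminus\{g\}$.

The set $V$ must itself be an earlier gate set. Indeed, every earlier $Z$ satisfies $D(Z)\ge D(Z\setminus\{g\})\ge D(V)$. If none equaled $V$, all would satisfy $D(Z)>D(V)$. By Eq. (10), $\emptyset$ would then have smaller rank than $\{g\}$, contrary to (i).

If $V\ne\{g'\}$, then $V\not\subseteq G_\rho$, and the visit is empty by (ii) and (iii). In particular, this applies if it is the first visit.

Suppose that $V=\{g'\}$. The earlier visit with gate set $\{g'\}$ was empty by the argument just given, since $\{g\}$ had not occurred. Any earlier visit with gate set $G_\rho$ had negative rank, because the rank of $\{g\}$ is still negative. Every visit raises the rank of $G_\rho$ to zero, so that visit was the first one and was empty by Case 1. Thus all earlier visits are empty. Every leading cut comes from one of them, so the present visit is the first full one.

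*Case 3: the gate set is $G_\rho$, and there is an earlier visit.* Earlier visits have $\kappa(Z,G_\rho)=0$, and all other trials have $\kappa(Z,G_\rho)<0$. The leading cuts are therefore exactly those of the earlier visits. By (ii) and (iii), every $Q_\sigma$ with $\sigma\ne\rho$ is closed, so the state is $G_\rho\cup Q$ for some $Q\subseteq Q_\rho$. If all earlier visits are empty, the present one is full.

Otherwise the earlier visits consist of one full visit $A$ and at least one empty visit. After subtracting $\lambda(G_\rho)$, their levels at $G_\rho\cup Q$ are

$$|Q|-d(A)+d_\rho[e_\rho\in Q]\quad\text{for }A,\qquad |Q|-d(U)+\alpha(1-|Q|)\quad\text{for an empty visit }U.\tag{11}$$

At the state $u^\circ=G_\rho\cup\{h_\rho,h'_\rho\}$, the largest of these values is $2-d(A)$. By (i), none is larger than this at the present trial. It follows that $Q\ne\emptyset$ and $e_\rho\notin Q$.

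If $|Q|=2$, the cut from $A$ has strictly the largest level. If $|Q|=1$, every empty visit satisfies $d(U)\ge d(A)-1$. The numbers $d(U)$ and $d(A)$ are distinct multiples of $\Lambda$, because $e_\rho\in A\setminus U$. Hence $d(U)>d(A)$, and the cut from $A$ again has strictly the largest level.

In either event, the master objective in the present state is the cut from $A$. Since $e_\rho\in A$, the old part of that cut is $f(S\cap P)$. All old plants are therefore closed, and the visit is informative. This proves the claim.

An informative visit gives the old customers exactly the prices assigned to its group, and its cut has level zero at $G$. Until such a visit occurs, $u^\circ$ has negative level. For the cuts from visits this follows from Eq. (11), and for the others it follows from $\kappa(Z,G_\rho)<0$.

Finally, a trial in state $u$ raises the level of $u$ to at least $\lambda(u)$. By (i), no state other than $G$ can occur twice. Suppose that $U_{r+1}$ is the second trial in state $G$. The minimum level is then zero, so every group not visited by $U_1$ has had an informative visit. The start visits at most one group, and each certificate vector was assigned to two. All $q$ certificate vectors have thus been used, and

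$$C+z^*\ \ge\ z_r\ \ge\ C+\max_vL_v(U_{r+1}\cap P)\ \ge\ C+z^*,$$

where $v$ ranges over the certificate. By Definition 2, $U_{r+1}$ is optimal, and the run stops. The trials that generate cuts therefore have distinct states, of which there are $2^{5R}=2^{10q}$. ∎

**Theorem 3.** For every $\varepsilon>0$ and all large $m$, there is a UFLP instance with $m$ plants, $O(m)$ customers, metric shipping costs, and polynomially bounded integer data, for which the runs of Definition 1 have the following properties.

a) Every natural run, from any start and with any resolution of ties, stops within $2^{80}$ cuts.

b) Every Pareto-optimal run, from any start and with any resolution of ties, needs at least $2^{(1-\varepsilon)m}$ cuts.

**Proof.** Apply Lemma 4 with $\varepsilon/2$ and $m-80$ plants, and then Lemma 5 with $q=8$. For large $m$, $(1-\varepsilon/2)(m-80)\ge(1-\varepsilon)m$. Add a constant to the shipping costs as in Section 2. ∎

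## 6. SUMMARY AND FUTURE RESEARCH DIRECTIONS

The reversal observed by Watson and Rogers (2007) on one test problem was shown to have worst-case size $\Theta(2^m)$ in the classical single-cut procedure. A slowdown with essentially the same exponent persists when the best Pareto-optimal run is compared with the worst natural run. No refinement of the core point, the starting heuristic, or the choice among Pareto-optimal solutions of the subproblem can therefore guarantee an iteration count comparable to that of the natural cuts.

These are worst-case results about proving exact optimality, and they are consistent with the good performance of strengthened cuts in experiments. They do not cover one cut per customer, separation at fractional points, inexact master problems, or cuts that need not be tight at the trial, such as the independent cuts of Papadakos (2008).

Alternating the iterations of a natural run and a Pareto-optimal run, with separate master problems, costs at most twice the smaller number of cuts. Theorem 1 and Proposition 1 show that either run may be the one that matters. It remains open whether the constant $2^{80}$ can be replaced by a small number, and whether the separation in Theorem 3 holds for a fixed relative optimality tolerance or for Euclidean costs in the plane.
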